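\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pto}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Necessary and Sufficient Conditions on Approximation Errors in Extreme
Quantile Estimation, with Applications to Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Pere, Avelin, Garino, Ilmonen and Viitasaari proved that the Hill estimator and
the associated extreme quantile estimator keep their limit laws if the largest
approximation error is negligible. We replace the largest error by an explicit
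functional of the ordered errors. The resulting conditions are necessary and
sufficient when only the sizes of the errors are known. We then show that a
weighted Hill estimator has the same limit law under a strictly weaker
condition, and that this second condition cannot be relaxed for any estimator.
For $L^p$-norms of random functions, the required number of Riemann or Monte
Carlo points drops by a power of the number of tail observations. In the Riemann
case our requirements for the Hill estimator are sharp, and we obtain an
exponential concentration inequality.

\medskip
\noindent\textbf{Keywords:} Approximation error, Extreme quantile estimation,
Functional data analysis, Hill estimator, Lower bound

\noindent\textbf{AMS subject classification:} 62G32, 62G35, 62R10

\section{Introduction}

Inference on heavy tails often rests on quantities that are computed rather than
observed, such as regression residuals, latent components, or norms of
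discretized curves. In this article we determine how large the resulting errors
may be before they affect the estimation of the extreme value index $\gamma>0$
and of extreme quantiles. For background we refer to~\cite{dHF}.

Our starting point is \cite[Theorem 2]{PAGIV}. Suppose that the $k$ largest of
$n$ observations are used. Let $E_{n,n}$ be the largest error and $U$ the tail
quantile function. That theorem gives consistency if $E_{n,n}/U(n/k)\pto0$, and
the usual normal limits if $\sqrt k\,E_{n,n}/U(n/k)\pto0$. The errors may depend
on the data in any way. However, one poor approximation is enough to violate
these conditions.

Related work falls into two groups. In the first, the errors are bounded
uniformly. The authors of~\cite{GSU} bound the largest relative error of
regression residuals, those of~\cite{VLVI} treat latent variable models, and
those of~\cite{PIV} treat the moment estimator, for all real $\gamma$, under a
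uniform bound on the relative errors of the upper order statistics. In the
second, the distribution of the errors is restricted. In~\cite{KK} the errors
are i.i.d.\ and independent of the data. In~\cite{LPPS} they are arbitrarily
dependent, and a moment-type condition is shown to suffice for a fixed-threshold
estimator. Closest to our question is~\cite{Mor}, where conditions that are
sharp over all dependence structures are given for the sample maximum and for a
single intermediate order statistic. To our knowledge, no necessary and
sufficient condition has been given for the Hill estimator, nor for the
existence of any estimator that is unaffected by the errors.

We give both. Theorem~\ref{thm:hill} replaces $E_{n,n}/U(n/k)$ by a functional
$\Psi_n$ of the ordered errors, and thereby turns all three parts of
\cite[Theorem 2]{PAGIV} into equivalences. Theorem~\ref{thm:weighted} shows that
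a weighted Hill estimator reaches the same limit law when $\Psi_n$ is replaced
by a smaller functional $\Phi_n$, which can be of order $\Psi_n^2$.
Theorem~\ref{thm:lower} shows, for every deterministic list of error sizes, that
no estimator tolerates more. The estimator belongs to the kernel class
of~\cite{CDM}, and combines trimming, as in~\cite{BKS}, with averaging over
thresholds, as in~\cite{RS}. Our contribution here is its error tolerance and
the optimality of that tolerance.

Section~\ref{sec:general} contains the three main theorems.
Section~\ref{sec:fda} applies them to norms computed by Riemann sums
(Section~\ref{sec:riemann}) and by Monte Carlo integration
(Section~\ref{sec:monte}). The proofs are in the appendices.

\section{General framework}\label{sec:general}

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from a distribution $F$, with order
statistics $X_{1,n}\le\dots\le X_{n,n}$, and let $U(t)=F^\leftarrow(1-1/t)$. We
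write $X\in RV_\gamma$, where $\gamma>0$, if $U(tx)/U(t)\to x^\gamma$ as
$t\to\infty$ for all $x>0$. The second-order condition $X\in2RV_{\gamma,\rho}$
and its auxiliary function $A$ are recalled in Appendix~\ref{app:second}. For
$k=k_n$ and $q=q_n$ we put
\[
u=U(n/k),\qquad d_n=k/(nq),\qquad x_q=U(1/q).
\]
Only approximations $\hat X_1,\dots,\hat X_n$, which may depend on $n$, are
available. The estimators of Hill~\cite{Hill} and Weissman~\cite{Wei} are
\[
\hat\gamma_n=\frac1k\sum_{j=0}^{k-1}\ln\frac{\hat X_{n-j,n}}{\hat X_{n-k,n}},
\qquad \hat x_q=\hat X_{n-k,n}\,d_n^{\hat\gamma_n}.
\]
All estimators are set to one if $\hat X_{n-k,n}\le0$. A tilde in place of a hat
means that an estimator is computed from the exact sample. We use three standard
hypotheses.
\begin{itemize}
\item[(H1)] $X\in RV_\gamma$, $k\to\infty$ and $k/n\to0$.
\item[(H2)] (H1) holds, $X\in2RV_{\gamma,\rho}$ and
$\sqrt kA(n/k)\to\lambda\in\mathbb R$.
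\item[(H3)] (H2) holds with $\rho<0$, $nq=o(k)$ and $\ln(nq)=o(\sqrt k)$.
\end{itemize}
For exact data they imply, respectively, the following conclusions
\cite[Theorems 3.2.2, 3.2.5 and 4.3.8]{dHF}:
\begin{align}
\hat\gamma_n&\pto\gamma,\tag{C1}\\
\sqrt k(\hat\gamma_n-\gamma)&\dto N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big),
\tag{C2}\\
\frac{\sqrt k}{\ln d_n}\Big(\frac{\hat x_q}{x_q}-1\Big)
&\dto N\Big(\frac{\lambda}{1-\rho},\gamma^2\Big).\tag{C3}
\end{align}

Besides the absolute errors $E_i=|\hat X_i-X_i|$, we consider the relative
errors in the tail,
\[
R_i=\frac{E_i}{\max\{u,\min(X_i,\hat X_i)\}}\,
\ind\{\max(X_i,\hat X_i)>u/2\}\ \le\ \frac{E_i}{u}.
\]

\begin{definition}[Error profile]
An \emph{error profile} is a list of random variables
$\varepsilon_0\ge\dots\ge\varepsilon_{n-1}\ge0$, which may depend on $n$ and on
the sample. Approximations are \emph{admissible} if
$R_{n-j,n}\le\varepsilon_j$ for all $j$. They are \emph{absolutely admissible}
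if $E_{n-j,n}/u\le\varepsilon_j$ for all $j$. We set
\[
\kappa_n=\min_{0\le j\le k}\Big(\frac jk+\varepsilon_j\Big),\qquad
\Lambda_n=\frac1k\sum_{j=0}^{k-1}\ln(1+\varepsilon_j),
\]
\[
\Psi_n=\kappa_n+\Lambda_n,\qquad
\Phi_n=\frac1k\sum_{j=0}^{k-1}\min(1,\varepsilon_j).
\]
\end{definition}

Absolute admissibility implies admissibility. Any given approximations are
admissible for the profile $\varepsilon_j=R_{n-j,n}$, so the definition itself
imposes no restriction. Directly from the formulas,
\begin{equation}\label{eq:order}
\Phi_n\le\kappa_n\le\Psi_n\le2\varepsilon_0 .
\end{equation}

\begin{theorem}\label{thm:hill}
Fix a sequence of error profiles.
\begin{enumerate}
\item Under (H1), (C1) holds for all admissible approximations if and only if
$\Psi_n\pto0$.
\item Under (H2), (C2) holds for all admissible approximations if and only if
$\sqrt k\,\Psi_n\pto0$.
\item Under (H3), (C3) holds for all admissible approximations if and only if
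$\sqrt k\,\Psi_n\pto0$.
\end{enumerate}
The same equivalences hold for absolutely admissible approximations.
\end{theorem}

\begin{remark}
By \eqref{eq:order}, the constant profile $\varepsilon_j=E_{n,n}/u$ gives
\cite[Theorem 2]{PAGIV}. The condition $\sqrt k\,\delta_n\pto0$ of~\cite{GSU},
where $\delta_n=\max_iE_i/(1+|X_i|)$, is also covered, because
$\max_iR_i\le4\delta_n$ once $\delta_n\le1/4$ and $u\ge3$. Unlike these
conditions, Part 2 allows $o(\sqrt k/\ln n)$ observations to be wrong by any
fixed power of $n$. The term $\kappa_n$ governs the threshold $\hat X_{n-k,n}$,
and is a counterpart of the conditions in \cite[Theorem 3.3]{Mor}. The term
$\Lambda_n$ governs the observations above the threshold.
\end{remark}

The Hill estimator has two weak points: it relies on a single threshold, and it
is sensitive to the very largest observations. To remove both, take an integer
$l=l_n\ge1$ with $h=l/k\le1/3$ and the trapezoidal weights
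\[
w_j=\min\Big\{1,\frac{(j-l)_+}{l},\frac{k-j}{l}\Big\},\qquad 1\le j\le k,
\]
whose sum is $k-2l$. Define
\[
\hat\gamma_n^*=\frac1{k-2l}\sum_{j=1}^{k}w_j\,j
\ln\frac{\hat X_{n-j+1,n}}{\hat X_{n-j,n}},\qquad
\hat x_q^*=\prod_{j=k-l}^{k-1}
\Big(\hat X_{n-j,n}\Big(\frac j{nq}\Big)^{\hat\gamma_n^*}\Big)^{1/l}.
\]

\begin{theorem}\label{thm:weighted}
Let $l\to\infty$ and $h\to0$, and let the approximations be admissible.
\begin{enumerate}
\item Under (H1), if $\Phi_n/h^2\pto0$, then (C1) holds for $\hat\gamma_n^*$.
\item Under (H2), if $\sqrt k\,\Phi_n/h^2\pto0$, then
$\sqrt k(\hat\gamma_n^*-\tilde\gamma_n)\pto0$, and (C2) holds for
$\hat\gamma_n^*$.
\item Under (H3), if $\sqrt k\,\Phi_n/h^2\pto0$, then (C3) holds for
$\hat x_q^*$.
\end{enumerate}
A suitable sequence $l$ exists for Part 1 whenever $\Phi_n\pto0$, and for Parts
2 and 3 whenever $\sqrt k\,\Phi_n\pto0$.
\end{theorem}

\begin{example}
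Let $\varepsilon_j=k^{-1/3}$ for $j<k^{2/3}$, and $\varepsilon_j=0$ otherwise.
Then $\Psi_n\asymp k^{-1/3}$ and $\Phi_n\asymp k^{-2/3}$. Such errors can
destroy the limit law of $\hat\gamma_n$, but not that of $\hat\gamma_n^*$ with
$h\sim1/\ln k$.
\end{example}

\begin{remark}\label{rem:moment}
Let $\beta\ge1$, $\varepsilon_j=R_{n-j,n}$ and $Q=k^{-1}\sum_{i=1}^nR_i^\beta$.
If $Q\le1$, then
\begin{equation}\label{eq:moment}
\max(\Phi_n,\Lambda_n)\le Q^{1/\beta},\qquad \kappa_n\le2Q^{1/(\beta+1)}.
\end{equation}
The first bound is Jensen's inequality. For the second, use
$(j+1)\varepsilon_j^\beta\le kQ$ with $j=\lfloor kQ^{1/(\beta+1)}\rfloor$. Thus
$k^{(\beta+1)/2}Q\pto0$ suffices for asymptotic normality of $\hat\gamma_n$. The
same exponent appears in the sufficient conditions of \cite[Theorem 2]{LPPS} and
\cite[Proposition 3.4]{Mor}. For $\hat\gamma_n^*$ it suffices that
$k^{\beta/2}Q\pto0$, a gain of a factor $\sqrt k$.
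\end{remark}

To compare with arbitrary estimators, we must let the distribution vary, since
otherwise the constant $\gamma$ is a perfect estimator. As is usual for lower
bounds in tail estimation~\cite{Drees}, we perturb the tail locally. Fix
$\gamma>0$. For $b\ge0$ put $\gamma_{n,b}=\gamma+b/\sqrt k$, and let $F_{n,b}$
have tail quantile function
\[
U_{n,b}(t)=\begin{cases}t^\gamma,&t\le n/k,\\
(n/k)^\gamma(tk/n)^{\gamma_{n,b}},&t>n/k.\end{cases}
\]
Its extreme value index is $\gamma_{n,b}$, and $u=(n/k)^\gamma$ for every $b$.
An estimator $\Gamma_n$ is now any measurable function of
$\hat X_1,\dots,\hat X_n$. It may use $\gamma$, $k$ and the profile, but not
$b$.

\begin{theorem}\label{thm:lower}
Let $k\to\infty$ and $k/n\to0$, let the profiles be deterministic, and let the
exact sample come from $F_{n,b}$.
\begin{enumerate}
\item Estimators for which $\sqrt k(\Gamma_n-\gamma_{n,b})$ has one and the same
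limit law for all $b\ge0$ and all admissible approximations exist if and only if
$\sqrt k\,\Phi_n\to0$.
\item Estimators for which
\[
\lim_{K\to\infty}\ \sup\ \limsup_{n\to\infty}
\PP\big(\sqrt k\,|\Gamma_n-\gamma_{n,b}|>K\big)=0
\]
exist if and only if $\sqrt k\,\Phi_n=O(1)$. The supremum is over $b\ge0$ and
all sequences of admissible approximations.
\end{enumerate}
In both parts one may take $\Gamma_n=\hat\gamma_n^*$ with a suitable $l$. The
same equivalences hold for absolutely admissible approximations.
\end{theorem}

\begin{remark}
The obstruction carries over to quantiles. Indeed, for $d_n>1$ we have
$x_q=ud_n^{\gamma_{n,b}}$, so an estimator $\bar x_q$ of $x_q$ yields the
estimator $\ln(\bar x_q/u)/\ln d_n$ of $\gamma_{n,b}$. In
Theorems~\ref{thm:hill} and~\ref{thm:lower}, necessity refers to the class of
all approximations with the given error sizes. A particular approximation with
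additional structure may behave better.
\end{remark}

\section{Regularly varying $L^p$-norms}\label{sec:fda}

We now take $X_i=\|Y_i\|_p$, where $Y_1,\dots,Y_n$ are independent copies of a
random function $Y$, and revisit the two schemes of~\cite{PAGIV}.

\subsection{Riemann sum approximation}\label{sec:riemann}

Let $1\le p\le\infty$ and $m=m_n$. Let $\hat X_i$ be the $L^p([0,1])$-norm of
the step function that equals $Y_i(j/m)$ on $[j/m,(j+1)/m)$, $0\le j<m$. As in
\cite[Theorem 4]{PAGIV}, we assume that almost surely
\begin{equation}\label{eq:modulus}
|Y(t)-Y(s)|\le V\phi(|t-s|),\qquad s,t\in[0,1],
\end{equation}
where $0\le V\in RV_{\gamma'}$ has tail quantile function $U_V$, and $\phi$ is
continuous and non-decreasing with $\phi(0)=0$. Put
\[
e_n(r)=\phi(1/m)\,\frac{U_V(n/r)}{U(n/k)} .
\]
The conditions in~\cite{PAGIV} are $e_n(1)\to0$ for (C1), and
$\sqrt k\,e_n(1)\to0$ for (C2) and (C3).

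\begin{theorem}\label{thm:riemann}
Assume (H1) and \eqref{eq:modulus}.
\begin{enumerate}
\item If $e_n(k)\to0$, then (C1) holds. Moreover, for each $x>0$ there is $C>0$
such that $\PP(|\hat\gamma_n-\tilde\gamma_n|>x)\le e^{-Ck}$ for all large $n$.
\item If $\sqrt k\,e_n(\sqrt k)\to0$, then (H2) implies (C2), and (H3) implies
(C3).
\item Suppose that $\gamma'<1$ and $\sqrt k\,e_n(k)\to0$, or that $\gamma'>1$
and $e_n(\sqrt k)\to0$. Then the implications in Part 2 hold for
$\hat\gamma_n^*$ and $\hat x_q^*$, with a suitable $l$.
\item Let $\phi$ be concave, and prescribe the sequences $k$, $m$ and the
distributions of $\|Y\|_p$ and $V$. If $e_n(k)\not\to0$, then (C1) fails for
some pair $(Y,V)$, not depending on $n$, that has these distributions and
satisfies \eqref{eq:modulus}. If $\sqrt k\,e_n(\sqrt k)\not\to0$, the same is
true of (C2) under (H2), and of (C3) under (H3).
\end{enumerate}
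\end{theorem}

\begin{remark}
The concentration bound of \cite[Theorem 4]{PAGIV} requires $e_n(1)\to0$ and a
second-order condition on $V$, and it contains a term of order
$e_n(1)^{1/\gamma'}$. Part 1 needs neither assumption and has no such term.
\end{remark}

\begin{example}
Let $\phi(x)=x^\eta$ and $U(t)\asymp U_V(t)\asymp t^\gamma$. The requirements on
the grid are as follows, where the last entry assumes $\gamma\ne1$.
\begin{center}
\begin{tabular}{lll}
 & Consistency & Asymptotic normality\\ \hline
$\hat\gamma_n$, by \cite{PAGIV} & $m^\eta\gg k^\gamma$
 & $m^\eta\gg k^{\gamma+1/2}$\\
$\hat\gamma_n$, by Theorem~\ref{thm:riemann} & $m\to\infty$
 & $m^\eta\gg k^{(\gamma+1)/2}$\\
$\hat\gamma_n^*$ & $m\to\infty$ & $m^\eta\gg k^{\max(1,\gamma)/2}$
\end{tabular}
\end{center}
\end{example}

\subsection{Monte Carlo integration}\label{sec:monte}

Let $1\le p<\infty$ and $Y\in L^p([0,1]^d)$. Let $T,T_1,\dots,T_m$ be
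independent, uniform on $[0,1]^d$, and independent of the functions. Put
$\hat X_i=(m^{-1}\sum_{j=1}^m|Y_i(T_j)|^p)^{1/p}$ and
\[
v_n=\frac{n}{m\,U(n/k)^{2p}} .
\]

\begin{theorem}\label{thm:monte}
Assume (H1) and $\sigma^2=\EE\operatorname{Var}(|Y(T)|^p\mid Y)<\infty$.
\begin{enumerate}
\item If $v_n/k\to0$, then (C1) holds.
\item If $\sqrt k\,v_n\to0$, then (H2) implies (C2), and (H3) implies (C3).
\item If $v_n\to0$, then the implications in Part 2 hold for $\hat\gamma_n^*$
and $\hat x_q^*$, with a suitable $l$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Theorem 5]{PAGIV} the conditional variance is bounded by $V^{2p}$, with
$V\in RV_{\gamma'}$ and $\gamma'<1/(2p)$. This implies $\sigma^2<\infty$. The
conditions there are $v_nU_V(n)^{2p}\to0$ and $k^pv_nU_V(n)^{2p}\to0$. Parts 1
and 2 therefore reduce the required $m$ by the factors $kU_V(n)^{2p}$ and
$k^{p-1/2}U_V(n)^{2p}$. We do not claim that Theorem~\ref{thm:monte} is sharp.
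\end{remark}

\appendix
\section*{Appendices}

Appendix~\ref{app:second} collects facts about the exact sample.
Appendix~\ref{app:general} proves the results of Section~\ref{sec:general}, and
Appendix~\ref{app:fda} those of Section~\ref{sec:fda}. We write w.h.p.\ for
``with probability tending to one''. Throughout, $c_n=1$ in statements about
consistency, and $c_n=\sqrt k$ in statements about limit laws, where (H2) is in
force.

\section{Second-order condition and the exact sample}\label{app:second}

\begin{definition}[Second-order regular variation]
We write $X\in2RV_{\gamma,\rho}$, where $\rho\le0$, if there is a function $A$
of constant sign with $A(t)\to0$ such that
\[
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}
=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.
\]
For $\rho=0$ the last fraction is read as $\ln x$. The function $|A|$ is then
regularly varying with index $\rho$.
\end{definition}

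We use the following results from~\cite{dHF}.
\begin{itemize}
\item[(F1)] If $X\in RV_\gamma$, $j\to\infty$ and $j/n\to0$, then
$X_{n-j,n}/U(n/j)\pto1$. Moreover, Potter's bound gives
$U(tx)/U(t)\le2x^{\gamma+1}$ for all $x\ge1$ and all large $t$.
\item[(F2)] (Theorem 2.4.8.) Under (H2), on a suitable probability space there
are Brownian motions $W_n$ such that, for small $\epsilon\in(0,1/2)$ and
uniformly in $0<s\le1$,
\[
\ln X_{n-\lfloor ks\rfloor,n}=\ln u-\gamma\ln s
+k^{-1/2}\big(B_n(s)+o_\PP(1)s^{-1/2-\epsilon}\big),
\]
where $B_n(s)=\gamma W_n(s)/s+\lambda(s^{-\rho}-1)/\rho$.
\end{itemize}

\begin{lemma}\label{lem:spacing}
Fix $0<\delta\le1/2$ and let $j=\lfloor\delta k/c_n\rfloor$. Then w.h.p.\ both
\[
c_n\ln\frac{X_{n-k+j,n}}{X_{n-k,n}}\qquad\text{and}\qquad
c_n\ln\frac{X_{n-k,n}}{X_{n-k-j,n}}
\]
lie in $[\gamma\delta/2,2\gamma\delta]$.
\end{lemma}

\begin{proof}
For $c_n=1$, (F1) gives the limits $-\gamma\ln(1-\delta)$ and
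$\gamma\ln(1+\delta)$, which are interior points of the interval. For
$c_n=\sqrt k$, note that $\sqrt{2k}A(n/(2k))$ converges, and apply (F2) with
$2k$ in place of $k$. The process $B_n$ is continuous at $1/2$, and its law does
not depend on $n$. Hence both quantities tend to $\gamma\delta$ in probability.
\end{proof}

\section{Proofs of Theorems \ref{thm:hill}, \ref{thm:weighted} and
\ref{thm:lower}}\label{app:general}

For $z\in\mathbb R^n$, let $z_{[0]}\ge\dots\ge z_{[n-1]}$ be its ordered
coordinates. The first lemma contains diagonal cases of the classical
perturbation inequalities of Weyl and Lidskii \cite[Chapter III]{Bha}. We
include the short proof.

\begin{lemma}\label{lem:sort}
Let $z,\hat z\in\mathbb R^n$ and $D_i=|\hat z_i-z_i|$.
\begin{enumerate}
\item If $0\le j\le i$ and $i+j<n$, then
$z_{[i+j]}-D_{[j]}\le\hat z_{[i]}\le z_{[i-j]}+D_{[j]}$.
\item If $1\le k\le n$, then
$\sum_{j<k}|\hat z_{[j]}-z_{[j]}|\le\sum_{j<k}D_{[j]}$.
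\end{enumerate}
\end{lemma}

\begin{proof}
At most $i-j$ coordinates of $z$ exceed $z_{[i-j]}$, and at most $j$ coordinates
of $D$ exceed $D_{[j]}$. So at most $i$ coordinates of $\hat z$ exceed their
sum. This is the upper bound in Part 1, and the lower bound follows by
exchanging $z$ and $\hat z$.

Sorting does not increase the $\ell^\infty$ distance, by Part 1 with $j=0$. Nor
does it increase the $\ell^1$ distance, since
\[
\sum_j|\hat z_{[j]}-z_{[j]}|
=\int\big|\#\{i:\hat z_i>t\}-\#\{i:z_i>t\}\big|\,dt\le\sum_iD_i .
\]
Let $\tau=D_{[k-1]}$, and obtain $z'$ by moving each $z_i$ towards $\hat z_i$ by
$\min(D_i,\tau)$. Then $\|z'-z\|_\infty\le\tau$ and
$\|\hat z-z'\|_1=\sum_{j<k}D_{[j]}-k\tau$. The triangle inequality gives Part 2.
\end{proof}

\begin{lemma}\label{lem:onesided}
If $Z_n\le Z_n'+o_\PP(1)$, and $Z_n$ and $Z_n'$ have the same limit in
distribution, then $Z_n'-Z_n\pto0$.
\end{lemma}

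\begin{proof}
Replacing $Z_n'$ by $\max(Z_n,Z_n')$, we may assume $Z_n\le Z_n'$. The
non-negative variable $\arctan Z_n'-\arctan Z_n$ has mean tending to zero, and
both sequences are tight.
\end{proof}

From now on $z_i=\ln\max(X_i,u/2)$ and $\hat z_i=\ln\max(\hat X_i,u/2)$. If
$\max(X_i,\hat X_i)\le u/2$, then $D_i=0$. Otherwise
$e^{D_i}\le1+E_i/\max\{u/2,\min(X_i,\hat X_i)\}\le1+2R_i$. In both cases
\begin{equation}\label{eq:D}
D_i\le2\ln(1+R_i)\le2R_i .
\end{equation}
For admissible approximations and $2k<n$, Lemma~\ref{lem:sort} now gives
\begin{equation}\label{eq:threshold}
|\hat z_{[k]}-z_{[k]}|\le z_{[k-j]}-z_{[k+j]}+2\varepsilon_j,\qquad0\le j\le k.
\end{equation}
If $z_{[k]}$ and $\hat z_{[k]}$ both exceed $\ln(u/2)$, the truncation does not
affect the estimators, and the lemma also gives
\begin{equation}\label{eq:hilldiff}
|\hat\gamma_n-\tilde\gamma_n|\le2\Lambda_n+|\hat z_{[k]}-z_{[k]}| .
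\end{equation}
Under (H3) we have $\ln d_n\to\infty$ and $\ln d_n=o(\sqrt k)$. By the delta
method, (C3) is then equivalent to the same statement for
$(\sqrt k/\ln d_n)\ln(\hat x_q/x_q)$. We use this form, together with
\begin{equation}\label{eq:quantdiff}
\ln\frac{\hat x_q}{\tilde x_q}
=\ln\frac{\hat X_{n-k,n}}{X_{n-k,n}}+(\hat\gamma_n-\tilde\gamma_n)\ln d_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hill}]
We prove sufficiency for admissible approximations in Step 1. Steps 2 and 3
prove necessity, using only absolutely admissible approximations.

\medskip\noindent\textbf{Step 1.}
Suppose $c_n\kappa_n\pto0$. Fix $0<\delta\le1/2$ and let
$j=\lfloor\delta k/c_n\rfloor$. When $c_n\kappa_n\le\delta$, the minimum
defining $\kappa_n$ is attained at an index at most $j$, so
$c_n\varepsilon_j\le\delta$. By \eqref{eq:threshold} and
Lemma~\ref{lem:spacing}, $c_n|\hat z_{[k]}-z_{[k]}|\le(4\gamma+2)\delta$ w.h.p.
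Since $\delta$ is arbitrary,
\begin{equation}\label{eq:step1}
c_n(\hat z_{[k]}-z_{[k]})\pto0 .
\end{equation}
By (F1), both $X_{n-k,n}$ and $\hat X_{n-k,n}$ then exceed $u/2$ w.h.p. If also
$c_n\Lambda_n\pto0$, then \eqref{eq:hilldiff} gives
$c_n(\hat\gamma_n-\tilde\gamma_n)\pto0$. Together with \eqref{eq:quantdiff} and
\eqref{eq:step1}, this transfers (C1)--(C3) from the exact sample to the
approximations.

\medskip\noindent\textbf{Step 2.}
Suppose that the relevant conclusion holds for all absolutely admissible
approximations. For $0\le j<k$, add $u\varepsilon_j$ to $X_{n-k+1+j,n}$, and
leave the other observations unchanged. This is absolutely admissible and does
not move the threshold. Hence w.h.p.
\[
\hat\gamma_n-\tilde\gamma_n
=\frac1k\sum_{j=0}^{k-1}\ln\Big(1+\frac{u\varepsilon_j}{X_{n-k+1+j,n}}\Big)\ge0.
\]
Let $K=2^{\gamma+1}$. By (F1), w.h.p.\ $X_{n-k+1+j,n}\le Ku$ for all $j<k/2$.
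These indices carry at least half of the sum defining $\Lambda_n$, and
$\ln(1+x/K)\ge K^{-1}\ln(1+x)$. Thus
$\hat\gamma_n-\tilde\gamma_n\ge\Lambda_n/(2K)$ w.h.p.
Lemma~\ref{lem:onesided}, combined with \eqref{eq:quantdiff} for Part 3, gives
$c_n\Lambda_n\pto0$.

\medskip\noindent\textbf{Step 3.}
Take $\delta$ and $j$ as in Step 1, and put
\[
x'=\min\{X_{n-k+j,n},\ X_{n-k,n}+u\varepsilon_j\},\qquad
t=\ln(x'/X_{n-k,n}).
\]
For $0\le i\le k$, replace $X_{n-i,n}$ by $\max(X_{n-i,n},x')$. At most $j$
observations move, each by at most $u\varepsilon_j$, so this is absolutely
admissible. The new threshold is $x'$, and each logarithm increases by at most
$t\ge0$. Hence w.h.p.
\[
\tilde\gamma_n-\hat\gamma_n\ge t(1-j/k)\ge t/2 .
\]
Under (H3), \eqref{eq:quantdiff} also gives
$\ln(\tilde x_q/\hat x_q)\ge(t/4)\ln d_n$ for large $n$. In each of the three
cases Lemma~\ref{lem:onesided} yields $c_nt\pto0$. By Lemma~\ref{lem:spacing},
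the minimum defining $x'$ is therefore w.h.p.\ its second entry. Since
$X_{n-k,n}/u\pto1$, we obtain $c_n\varepsilon_j\pto0$. Thus
$c_n\kappa_n\le\delta+o_\PP(1)$ for every $\delta$, and $c_n\kappa_n\pto0$.
\end{proof}

The next lemma is needed for both Theorem~\ref{thm:weighted} and
Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:weighted}
Assume (H1), $l\to\infty$, $h\le1/3$ and $\Phi_n/h\pto0$. There is
$C=C(\gamma)$ such that, for admissible approximations, w.h.p.
\[
\frac1k\sum_{j=l}^{k-1}\Big|\ln\frac{\hat X_{n-j,n}}{X_{n-j,n}}\Big|
\le\frac{C\Phi_n}{h}\qquad\text{and}\qquad
|\hat\gamma_n^*-\tilde\gamma_n^*|\le\frac{6C\Phi_n}{h^2}.
\]
\end{lemma}

\begin{proof}
For $j<k$ we have $\min(1,\varepsilon_j)\le k\Phi_n/(j+1)$. With
$j=\lfloor k\sqrt{\Phi_n}\rfloor$ this gives $\kappa_n\le2\sqrt{\Phi_n}$
whenever $\Phi_n<1$. By Step 1 above with $c_n=1$, both $X_{n-k,n}$ and
$\hat X_{n-k,n}$ exceed $u/2$ w.h.p.

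With $j=\lfloor l/2\rfloor$ we get $\min(1,\varepsilon_j)\le2\Phi_n/h\pto0$. By
\eqref{eq:D} and Part 1 of Lemma~\ref{lem:sort}, w.h.p.\ both $z_{[l]}$ and
$\hat z_{[l]}$ are at most $M=z_{[\lceil l/2\rceil]}+1$. By (F1), w.h.p.
\[
M-\ln(u/2)\le1+\ln\big(6(2/h)^{\gamma+1}\big)\le C/h
\]
for some $C=C(\gamma)\ge1$. Cap all coordinates of $z$ and $\hat z$ at $M$. This
leaves $z_{[j]}$ and $\hat z_{[j]}$ unchanged for $j\ge l$. The capped $i$th
coordinates differ by at most $\min(C/h,2R_i)\le(C/h)\min(1,R_i)$. Part 2 of
Lemma~\ref{lem:sort} gives the first bound.

Since $w_j=0$ for $j\le l$ and for $j=k$, summation by parts gives
\[
(k-2l)\hat\gamma_n^*=\sum_{j=l}^{k-1}\big((j+1)w_{j+1}-jw_j\big)
\ln\hat X_{n-j,n}.
\]
The coefficients are at most $1+k/l\le2/h$ in absolute value, and
$k-2l\ge k/3$. The second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
By Lemma~\ref{lem:weighted}, $c_n(\hat\gamma_n^*-\tilde\gamma_n^*)\pto0$. In
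Part 3 we also have, w.h.p.,
\[
|\ln(\hat x_q^*/\tilde x_q^*)|\le C\Phi_nh^{-2}(1+6\ln d_n)
=o_\PP(k^{-1/2}\ln d_n).
\]
It remains to treat the exact sample. Let
\[
H_j=\sum_{i=1}^ji\ln\frac{X_{n-i+1,n}}{X_{n-i,n}}
=\sum_{i=0}^{j-1}\ln\frac{X_{n-i,n}}{X_{n-j,n}},
\]
so that $H_j/j$ is the Hill estimator based on $j$ upper order statistics. The
summands are non-negative, and hence
$H_{k-l}-H_{2l}\le(k-2l)\tilde\gamma_n^*\le H_k$. As $h\to0$, consistency of the
Hill estimator along $k$, $k-l$ and $2l$ proves Part 1.

For Part 2, write
$H_j=k\int_0^{j/k}\ln X_{n-\lfloor ks\rfloor,n}\,ds-j\ln X_{n-j,n}$. By (F2),
uniformly in $1\le j\le k$,
\[
P_j:=\frac{H_j-\gamma j}{\sqrt k}=G_n(j/k)+o_\PP(1),\qquad
G_n(t)=\int_0^tB_n(s)\,ds-tB_n(t).
\]
The process $G_n$ extends continuously to $[0,1]$ with $G_n(0)=0$, and its law
does not depend on $n$. Summation by parts and $h\to0$ give
\[
\sqrt k(\tilde\gamma_n^*-\gamma)=\frac{k}{k-2l}
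\Big(\frac1l\sum_{j=k-l}^{k-1}P_j-\frac1l\sum_{j=l}^{2l-1}P_j\Big)
=P_k+o_\PP(1).
\]
Since $P_k=\sqrt k(\tilde\gamma_n-\gamma)$, Part 2 follows. For Part 3,
\[
\ln\frac{\tilde x_q^*}{\tilde x_q}=(\tilde\gamma_n^*-\tilde\gamma_n)\ln d_n
+\frac1l\sum_{j=k-l}^{k-1}\Big(\ln\frac{X_{n-j,n}}{X_{n-k,n}}
+\tilde\gamma_n^*\ln\frac jk\Big).
\]
By (F2) and the above, the last average is $O_\PP(k^{-1/2})$. So the right-hand
side is $o_\PP(k^{-1/2}\ln d_n)$, as required.

Finally, if $c_n\Phi_n\pto0$, there are constants $\delta_n\to0$ with
$c_n\Phi_n\le\delta_n$ w.h.p. Then
$l=\lceil k\max(\delta_n^{1/3},k^{-1/2})\rceil$ is suitable.
\end{proof}

The lower bound is a two-point argument in the manner of Le Cam. The main step
is to use errors of arbitrary prescribed sizes to imitate a change in $\gamma$.

\begin{lemma}\label{lem:imitate}
In the setting of Theorem~\ref{thm:lower}, for every $\eta>0$ there is
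$a=a(\eta,\gamma)>0$ with the following property. Suppose that
$0<b<a\liminf\sqrt k\,\Phi_n$ along a subsequence. Then, for large $n$ in this
subsequence, a sample from $F_{n,0}$ has absolutely admissible approximations
whose joint law is within total variation distance $\eta b$ of
$F_{n,b}^{\otimes n}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.}
Let $\mu$ be the standard exponential law and $\psi_0(s)=s-1$. Choose $M>0$ and
a bounded function $\psi$ that vanishes outside $[0,M]$, with
\[
\int\psi\,d\mu=0,\qquad\|\psi-\psi_0\|_{L^2(\mu)}<2\gamma\eta .
\]
Let $K=1+\|\psi\|_\infty$. For $0\le\theta\le1/(2K)$ put
$d\mu_\theta=(1+\theta\psi)\,d\mu$, and let $\tau_\theta$ be the increasing map
that carries $\mu$ to $\mu_\theta$. The two distribution functions differ by at
most $K\theta$ and agree on $[M,\infty)$. The density of $\mu_\theta$ is at
least $e^{-M}/2$ on $[0,M]$. Hence $\tau_\theta$ is the identity on
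$[M,\infty)$, and $|\tau_\theta(s)-s|\le2e^MK\theta$. So there is
$a_0\in(0,1/(2K)]$ such that
\begin{equation}\label{eq:transport}
|e^{\gamma\tau_\theta(s)}-e^{\gamma s}|\le\theta/a_0,
\qquad s\ge0,\quad 0\le\theta\le a_0 .
\end{equation}

Set $a=a_0\gamma/4$ and $\delta=b/(\gamma\sqrt k)$. For large $n$ in the
subsequence, $\delta\le(a_0/4)(\Phi_n-2k^{-3/4})$. We can therefore choose
$\theta_0,\dots,\theta_{4k-1}$ with average $\delta$ such that
\[
0\le\theta_j\le a_0\min(1,\varepsilon_j)\quad\text{if }k^{1/4}\le j<k,
\qquad\theta_j=0\quad\text{otherwise.}
\]
Let $J_1,\dots,J_n$ be independent, uniform on $\{0,\dots,4k-1\}$, and
independent of the sample. If $X_i=ue^{\gamma s}$ with $s>0$, put
$X_i'=u\exp(\gamma\tau_{\theta_{J_i}}(s))$. Otherwise put $X_i'=X_i$.

\medskip\noindent\textbf{Step 2: admissibility.}
We need, for each $j$, that at most $j$ errors exceed $u\varepsilon_j$. By
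\eqref{eq:transport}, such an error requires $X_i>u$ and
$k^{1/4}\le J_i<\min(j,k)$. It thus suffices that
$\nu_j=\#\{i:X_i>u,\ J_i<j\}\le j$ for $k^{1/4}<j\le k$. The variable $\nu_j$ is
binomial with parameters $n$ and $j/(4n)$, so
\[
\PP(\nu_j\ge j)\le\binom nj\Big(\frac j{4n}\Big)^j\le(e/4)^j .
\]
The sum over $j>k^{1/4}$ tends to zero. Define $\hat X=X'$ when $X'$ is
absolutely admissible, and $\hat X=X$ otherwise. Then $\hat X=X'$ w.h.p.

\medskip\noindent\textbf{Step 3: distance.}
The $X_i'$ are i.i.d., and their law agrees with $F_{n,b}$ on $(-\infty,u]$.
Both laws give mass $k/n$ to $(u,\infty)$. There, in the variable
$s=\gamma^{-1}\ln(x/u)$, the conditional law of $X_i'$ is $\mu_\delta$, because
$\mu_\theta$ is affine in $\theta$. The conditional law under $F_{n,b}$ is
exponential with mean $1+\delta$. These two families are differentiable in
quadratic mean at $\delta=0$, with scores $\psi$ and $\psi_0$. Hence the
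densities $f$ of $X_i'$ and $g$ of $F_{n,b}$ satisfy
\[
n\int(\sqrt f-\sqrt g)^2
=\frac{k\delta^2}{4}\big(\|\psi-\psi_0\|^2_{L^2(\mu)}+o(1)\big)
\to\frac{b^2}{4\gamma^2}\|\psi-\psi_0\|^2_{L^2(\mu)}<\eta^2b^2 .
\]
The left-hand side bounds the squared total variation distance between the
$n$-fold products. With Step 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: sufficiency.}
Write $X_i=U_{n,b}(\Pi_i)$ with $\Pi_i$ standard Pareto. For $t,x\ge1$ we have
$x^\gamma\le U_{n,b}(tx)/U_{n,b}(t)\le x^{\gamma_{n,b}}$. Hence (F1) and the
case $c_n=1$ of Lemma~\ref{lem:spacing} hold for $F_{n,b}$. The proof of
Lemma~\ref{lem:weighted} uses nothing else about the sample. So that lemma holds
as well, with $C$ independent of $b$. Next,
\[
\ln U_{n,b}(t)=\ln u+\gamma_{n,b}\ln\frac{tk}n
+\frac b{\sqrt k}\Big(\ln\frac n{kt}\Big)_+ .
\]
The last term is non-negative and non-increasing in $t$, and it is
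$o_\PP(k^{-1/2})$ at $t=\Pi_{n-k,n}$. Since $jw_j/(k-2l)\le3$, it contributes
$o_\PP(k^{-1/2})$ to $\tilde\gamma_n^*$. By R\'enyi's representation, the
variables $\xi_j=j\ln(\Pi_{n-j+1,n}/\Pi_{n-j,n})$ are i.i.d.\ standard
exponential. Thus
\[
\sqrt k(\tilde\gamma_n^*-\gamma_{n,b})=\gamma_{n,b}Z_n+o_\PP(1),\qquad
Z_n=\frac{\sqrt k}{k-2l}\sum_{j=1}^kw_j(\xi_j-1).
\]
Here $\EE Z_n^2\le3$, and $Z_n\dto N(0,1)$ if $h\to0$. For Part 1, choose $l$ as
at the end of the proof of Theorem~\ref{thm:weighted}. Then
Lemma~\ref{lem:weighted} gives the limit $N(0,\gamma^2)$ for every $b$. For Part
2, apply the same lemma with $l=\lfloor k/3\rfloor$ and use Chebyshev's
inequality.

\medskip\noindent\textbf{Step 2: necessity in Part 1.}
Let $Z$ have the common limit law, and suppose that $\sqrt k\,\Phi_n$ stays away
from zero along a subsequence. Put $\alpha=\EE[(1+(|Z|+1)^2)^{-1}]>0$ and
$\eta=\alpha/(2\pi)$. Choose $b\in(0,1]$ so small that Lemma~\ref{lem:imitate}
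applies. On the approximations from that lemma, $\sqrt k(\Gamma_n-\gamma)\dto Z$.
On exact data from $F_{n,b}$, which are trivially admissible,
$\sqrt k(\Gamma_n-\gamma)\dto Z+b$. The mean value theorem and the total
variation bound give
\[
\alpha b\le\EE\arctan(Z+b)-\EE\arctan Z\le\pi\eta b=\alpha b/2,
\]
a contradiction.

\medskip\noindent\textbf{Step 3: necessity in Part 2.}
Suppose $\sqrt k\,\Phi_n\to\infty$ along a subsequence. Given $K>0$, apply
Lemma~\ref{lem:imitate} with $b=3K$ and $\eta=1/(2b)$. The events
$\{\sqrt k|\Gamma_n-\gamma|\le K\}$ and
$\{\sqrt k|\Gamma_n-\gamma_{n,b}|\le K\}$ are disjoint, and the two laws of the
data are within distance $1/2$. So the two error probabilities sum to at least
$1/2$. The supremum in Part 2 is therefore at least $1/4$ for every $K$.
\end{proof}

\section{Proofs of Theorems \ref{thm:riemann} and \ref{thm:monte}}
\label{app:fda}

\begin{proof}[Proof of Theorem \ref{thm:riemann}]
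As observed in~\cite{PAGIV}, the triangle inequality and \eqref{eq:modulus} give
$E_i\le\phi(1/m)V_i$. Put $\bar V_i=\phi(1/m)V_i/u$ and use the profile
$\varepsilon_j=\bar V_{n-j,n}$. Let $r\in\{k,\sqrt k\}$, and let $t=t_n>0$
satisfy $e_n(r)/t\to0$. The event $\bar V_i>t$ means
$V_i>U_V(n/r)\,t/e_n(r)$, so regular variation gives
\begin{equation}\label{eq:count}
n\,\PP(\bar V_1>t)=o(r).
\end{equation}

\medskip\noindent\textbf{Step 1: (C1) and Part 2.}
Let $\zeta_i=(1+\ln(\bar V_i/t))\ind\{\bar V_i>t\}$ and $S=\sum_i\zeta_i$. With
$a=1/(2\gamma')$, Potter's bound gives
$\PP(\bar V_1>ty)\le2y^{-a}\PP(\bar V_1>t)$ for $y\ge1$ and large $n$. By
\eqref{eq:count} and independence,
\begin{equation}\label{eq:S}
\EE S=o(r),\qquad\EE e^{aS/2}=e^{o(r)} .
\end{equation}
We have $\ln(1+\bar V_i)\le t+\zeta_i$, and at most $S$ of the $\bar V_i$ exceed
$t$. So, when $S\le k$, both $\Lambda_n$ and $\kappa_n$ are at most $t+S/k$.
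Take $r=k/c_n$ and $t=\delta/c_n$ with $\delta>0$ fixed. The hypotheses say that
$e_n(r)/t\to0$, and we obtain $c_n\Psi_n\le2\delta+o_\PP(1)$. As $\delta$ is
arbitrary, Theorem~\ref{thm:hill} applies.

\medskip\noindent\textbf{Step 2: concentration.}
Take $r=k$, $t=\delta\le1/2$ and $j=\lfloor\delta k\rfloor$. By \eqref{eq:S},
$\PP(S>\delta k)\le e^{-a\delta k/2+o(k)}$. The numbers of $X_i$ above
$ue^{\pm2\gamma\delta}$ are binomial, with means asymptotic to
$ke^{\mp2\delta}$. Since $e^{-2\delta}<1-\delta$ and $e^{2\delta}>1+\delta$,
Chernoff's bound shows that $|z_{[k\pm j]}-\ln u|\le2\gamma\delta$ outside an
event of probability exponentially small in $k$. When this holds and
$S\le\delta k$, we have $\varepsilon_j\le\delta$ and $\Lambda_n\le2\delta$. For
small $\delta$, \eqref{eq:threshold} then shows that \eqref{eq:hilldiff}
applies, and $|\hat\gamma_n-\tilde\gamma_n|\le(4\gamma+6)\delta\le x$.

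\medskip\noindent\textbf{Step 3: Part 3.}
If $\gamma'<1$, take $r=k$ and $t=\delta/\sqrt k$. Karamata's theorem gives
$\EE[\bar V_1\ind\{\bar V_1>t\}]=O(t\,\PP(\bar V_1>t))$. By \eqref{eq:count},
\[
\EE\Phi_n\le t+\frac nk\,\EE[\bar V_1\ind\{\bar V_1>t\}]
=\frac{\delta+o(1)}{\sqrt k}.
\]
If $\gamma'>1$, take $r=\sqrt k$ and $t=1$. Karamata's theorem now gives
$\EE\min(1,\bar V_1)=O(\PP(\bar V_1>1))$, so
$\EE\Phi_n\le(n/k)\EE\min(1,\bar V_1)=o(k^{-1/2})$. In both cases
$\sqrt k\,\Phi_n\pto0$, and Theorem~\ref{thm:weighted} applies.

\medskip\noindent\textbf{Step 4: the counterexample for Part 4.}
Let $r=k/c_n$, and suppose that $c_ne_n(r)$ stays away from zero on an infinite
set $\mathcal S$. The intervals
\[
I_n=\Big(\frac{k-r/2}n,\frac{k+r/2}n\Big),\qquad
I_n'=\Big(\frac rn,\frac{2r}n\Big)
\]
have equal lengths, and their endpoints tend to zero. We thin $\mathcal S$ so
that, with all indices in $\mathcal S$:
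\begin{itemize}
\item[(i)] the $I_n$ are disjoint subsets of $(0,1)$, and so are the $I_n'$;
\item[(ii)] $n\sum_{n'>n}|I_{n'}|\to0$;
\item[(iii)] $U(2n'/k_{n'})\le U(n/k)/4$ whenever $n'<n$.
\end{itemize}
By (i), there are uniform variables $\omega,\omega'$ on $(0,1)$ such that
$\omega\in I_n$ implies $\omega'\in I_n'$ for all $n\in\mathcal S$. The
variables $X=U(1/\omega)$ and $V=U_V(1/\omega')$ have the prescribed
distributions. On $\{\omega\in I_n\}$ we have $X\le U(2n/k)$ and
$V\ge U_V(n/(2r))$. By regular variation, after removing finitely many elements
of $\mathcal S$, there is a constant $0<\alpha\le\min(1,\gamma/4)$ such that
\begin{equation}\label{eq:alpha}
\alpha X/c_n\le V\phi(1/m)\qquad\text{on }\{\omega\in I_n\},\quad
n\in\mathcal S .
\end{equation}
Let $g_n(s)=1+(\alpha/c_n)\operatorname{dist}(ms,\mathbb Z)$. Put
$Y=Xg_n/\|g_n\|_p$ if $\omega\in I_n$ for some $n\in\mathcal S$, and
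$Y\equiv X$ otherwise. Then $\|Y\|_p=X$. Concavity gives
$\min(1,mx)\le\phi(x)/\phi(1/m)$, so \eqref{eq:alpha} implies
\eqref{eq:modulus}.

\medskip\noindent\textbf{Step 5: failure of the conclusions.}
Let $n\in\mathcal S$ and $t=\ln\|g_n\|_p$. Since
$\|g_n\|_1\le\|g_n\|_p\le\|g_n\|_\infty$, we have $\alpha/8\le c_nt\le\alpha/2$.
By (ii), w.h.p.\ no $\omega_i$ lies in an $I_{n'}$ with $n'>n$. By (iii), if
$\omega_i\in I_{n'}$ with $n'<n$, then $X_i$ and $\hat X_i$ are at most $u/2$.
Apart from these cases, $\hat X_i=e^{-t}X_i$ if $\omega_i\in I_n$, and
$\hat X_i=X_i$ otherwise. Also $e^{-t}X_{n-k,n}>u/2$ w.h.p.

Let $\nu$ count those of the $k$ smallest $\omega_i$ that lie in $I_n$. The sum
of the $k$ largest logarithms decreases by at most $t\nu$. Hence w.h.p.
\[
\hat\gamma_n-\tilde\gamma_n\ge L_n-t\nu/k,\qquad\text{where }
L_n=\ln(X_{n-k,n}/\hat X_{n-k,n})\in[0,t].
\]
Let $j=\lfloor r/4\rfloor$, and let $\mathcal E_n$ be the event that
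$\omega_{k+1,n}$ and $\omega_{k+1+j,n}$ both lie in $I_n$. By
Lemma~\ref{lem:spacing} and $\alpha\le\gamma/4$, we have
$X_{n-k-j,n}\le e^{-t}X_{n-k,n}$ w.h.p. On $\mathcal E_n$, all of
$X_{n-k-j,n},\dots,X_{n-k,n}$ are multiplied by $e^{-t}$. So $L_n=t$ on
$\mathcal E_n$, up to an event of vanishing probability.

If $c_n=1$, then $\PP(\mathcal E_n)\to1$ and $\nu/k\pto1/2$. Thus
$\hat\gamma_n-\tilde\gamma_n\ge\alpha/24$ w.h.p., and (C1) fails.

If $c_n=\sqrt k$, then $\nu=O_\PP(\sqrt k)$, and so
\[
\sqrt k(\hat\gamma_n-\tilde\gamma_n)\ge(\alpha/8)\ind_{\mathcal E_n}-o_\PP(1).
\]
Uniform order statistics satisfy $(n\omega_{k+1,n}-k)/\sqrt k\dto N(0,1)$ and
$n(\omega_{k+1+j,n}-\omega_{k+1,n})/\sqrt k\pto1/4$. Hence $\PP(\mathcal E_n)$
has a positive limit, and Lemma~\ref{lem:onesided} rules out (C2). Since
$\sqrt kL_n/\ln d_n\pto0$, by \eqref{eq:quantdiff} it also rules out (C3).
\end{proof}

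\begin{proof}[Proof of Theorem \ref{thm:monte}]
For $x\ge y\ge0$ we have $x^p-y^p\ge x^{p-1}(x-y)$. As $R_i=0$ unless
$\max(X_i,\hat X_i)>u/2$, it follows that
$R_i\le2^{p-1}|\hat X_i^p-X_i^p|/u^p$. Given $Y_i$, the variable $\hat X_i^p$ is
an average of $m$ i.i.d.\ terms with mean $X_i^p$. Therefore
\[
\EE\sum_{i=1}^nR_i^2\le4^{p-1}\sigma^2v_n .
\]
In all three parts $v_n/k\to0$, so \eqref{eq:moment} with $\beta=2$ gives
$\Psi_n=O_\PP((v_n/k)^{1/3})$ and $\Phi_n=O_\PP((v_n/k)^{1/2})$. Parts 1 and 2
follow from Theorem~\ref{thm:hill}, and Part 3 from
Theorem~\ref{thm:weighted}.
\end{proof}

\end{document}
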